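# Faster than the server: acceleration of Network-GIANT via lazy gradient consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network-GIANT replaces the two exact averages of the federated Newton-type method GIANT with two consensus steps. This paper asks whether the replacement can make the method faster, and shows that it can, by an unbounded factor. When the local Hessians agree up to a factor $\kappa$, optimally tuned GIANT needs $\Theta(\kappa)$ iterations per digit of accuracy in the worst case. On any network with mixing rate $\lambda\le 1/100$, Network-GIANT needs only $O(\lambda\kappa+\sqrt\kappa)$, provided that the self-weights of its gradient consensus are increased. No momentum term or extra message is used. On Ramanujan graphs of large degree $D$ the count is $O(\kappa/\sqrt D+\sqrt\kappa)$, and we prove a matching lower bound for commuting vertex-transitive weights. We also find the exact optimal rate over all networks, and show that the original algorithm, with a single mixing matrix, can be asymptotically four times faster than GIANT. The results are global for quadratic costs and local for general ones.

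## I. Introduction

When training data are spread over many devices, a common model can be learnt through a server, which computes exact averages, or over a peer-to-peer network, where each agent averages only with its neighbors. A networked algorithm is usually derived from a federated one and judged by how little speed it loses.

Network-GIANT, introduced by Maritan, Sharma, Schenato and Dey [1], is derived in this way from GIANT [2]. Its authors leave GIANT out of their comparisons, since the outcome would depend on the topology. We take up that comparison: *is exact averaging the best network for harmonic Hessian consensus, and if not, how much can be gained?*

**Related Work:** Linear convergence of Network-GIANT for small step sizes is proved in [1]. Das, Schenato and Dey [3] analyze a combine-then-adapt version. They give an explicit global rate, and a local rate when the harmonic and arithmetic means of the Hessians are close. Network-DANE [4] and SONATA [5] recover the order of their master-worker rates on well-connected networks. The framework of [6] allows different matrices in the consensus steps of gradient tracking, with bounds that improve with the amount of mixing. All these analyses treat imperfect consensus as an error.

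For first-order gradient tracking, Tian, Chai and Xu [7] compute exact worst-case rates and determine when the centralized rate is attained. There it cannot be exceeded, because identical agents simply run gradient descent. This obstruction is absent for GIANT, for which identical agents are the easiest case.

Square-root rates are known to be achievable with explicit acceleration [8], [9], and a momentum term has been added to Network-GIANT in [10]. Here the acceleration comes from the mixing weights alone. The idea that stale information acts as momentum appears in [11] for asynchronous stochastic gradient descent. Our complete-graph calculation is an instance of the classical theory of successive relaxation [12]. Our lower bounds adapt the Bernstein–Walsh argument, which is related to the gain-margin approach of [13], and the trace method for bounds of Alon–Boppana type [14].

**Main Contributions:**

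- We determine the best worst-case rate of Network-GIANT over all mixing weights and step sizes (Theorem 2).
- We prove acceleration on sparse networks, with one exchange per consensus step and constants independent of the number of agents and the dimension (Theorem 3). The resulting gain of order $\sqrt D$ is optimal for commuting vertex-transitive weights (Theorem 4).
- For the original single-matrix algorithm, we find the optimal vertex-transitive network (Theorem 5) and show that sparse networks also outperform GIANT (Theorem 6).

To our knowledge, these are the first results showing that a gradient-tracking method has a better worst-case rate than its own exact-averaging version.

**Organization:** Section II states the problem and Section III describes the algorithm. Section IV contains the results and their proofs. Section V evaluates the rates, and Section VI concludes.

## II. Problem Formulation

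A set of $n\ge2$ agents seeks the minimizer $x^\star$ of $f=\frac1n\sum_i f_i$, where $f_i:\mathbb R^d\to\mathbb R$ is known only to agent $i$. We write $H_i=\nabla^2f_i(x^\star)$, $H=\operatorname{diag}(H_1,\dots,H_n)$, and

$$\bar H=\frac1n\sum_iH_i,\qquad \hat H=\Big(\frac1n\sum_iH_i^{-1}\Big)^{-1}.$$

*Notation:* Let $J=\mathbf 1\mathbf 1^T/n$ and $\Pi=I-J$. Matrices of size $n$ act blockwise on stacks of local variables. A *mixing matrix* is symmetric, nonnegative and doubly stochastic. Its *nontrivial* eigenvalues are those on $\mathbf 1^\perp$. A pair of mixing matrices is *transitive* if both are invariant under a common transitive group of permutations of the agents. Norms are Euclidean or spectral, and $\langle u,v\rangle=u^*v$.

**GIANT.** With step size $\epsilon$, the federated algorithm is

$$x^{k+1}=x^k-\epsilon\Big(\frac1n\sum_i\nabla^2f_i(x^k)^{-1}\Big)\nabla f(x^k).$$

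Near $x^\star$ its error is multiplied by $I-\epsilon\hat H^{-1}\bar H$. Since $\hat H\preceq\bar H$, heterogeneity causes overshoot and forces a small step.

## III. Network-GIANT with Lazy Gradient Consensus

Let $F(x)=\sum_if_i(x_i)$. Given mixing matrices $P,Q$, a step size $\epsilon>0$ and the initialization $w^0=\nabla F(x^{-1})=0$, Network-GIANT is

$$\begin{aligned}w^{k+1}&=Q\big(w^k+\nabla F(x^k)-\nabla F(x^{k-1})\big),\\ x^{k+1}&=P\big(x^k-\epsilon\nabla^2F(x^k)^{-1}w^{k+1}\big).\end{aligned}\tag{1}$$

For a network with mixing matrix $W$, the basic algorithm of [1] takes $P=Q=W$. The multi-round variant tested there takes $P=W^K$ and $Q=W$. GIANT is the case $P=Q=J$. Our main choice is

$$P=W,\qquad Q=(1-\beta)I+\beta W,\qquad 0<\beta<1,\tag{2}$$

which has the same cost per iteration as the basic algorithm.

The variable $y^k=w^k-\nabla F(x^{k-1})$ satisfies $Jy^k=0$. At the solution $w=0$, so variations of the inverse Hessians do not enter the linearization. The Jacobian $M$ of (1) on the space $\{(x,y):Jy=0\}$ is therefore given by

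$$y^+=Qy-(I-Q)Hx,\qquad x^+=P\big((1-\epsilon)x-\epsilon H^{-1}y^+\big).\tag{3}$$

For quadratic costs this is the exact error recursion.

**Remark 1.** Take $W=J$ in (2). Eliminating $y$ from (3) shows that the common error of the agents obeys, for $k\ge2$,

$$x^{k+1}=x^k-\epsilon\beta\hat H^{-1}\bar Hx^k+(1-\epsilon)(1-\beta)(x^k-x^{k-1}).$$

This is the heavy-ball method. On a sparse network the elimination is unavailable, and the main task is to show that the acceleration survives.

## IV. Convergence Analysis

**Assumption 1 (Convexity and heterogeneity).** The costs are strongly convex and twice continuously differentiable. There are $\kappa>1$ and $H_0\succ0$ such that $H_0\preceq H_i\preceq\kappa H_0$ for all $i$.

For $\mu$-strongly convex and $L$-smooth costs one can take $\kappa=L/\mu$, but $\kappa$ may be much smaller. Since (1) is affine invariant, we assume $H_0=I$. We use the following standard result.

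**Theorem 1 (Ostrowski [15, Sec. 10.1]).** *Suppose that a map is differentiable at a fixed point, with a Jacobian of spectral radius less than $r<1$. Then every orbit starting sufficiently close converges to that point with error $O(r^k)$.*

Accordingly, let $\rho(P,Q,\epsilon)$ be the supremum of the spectral radius of $M$ over all $d$ and all $I\preceq H_i\preceq\kappa I$. A rate $\rho$ close to one costs on the order of $1/(1-\rho)$ iterations per digit. We put

$$\Gamma=\frac{(\kappa+1)^2}{4\kappa}.$$

If $z$ is not an eigenvalue of $Q$, the Schur complement of the $y$-block of $z-M$ is

$$z-(1-\epsilon)P-\epsilon PH^{-1}\Phi H,\qquad \Phi=z(I-Q)(z-Q)^{-1}.\tag{4}$$

### A. The best rate over all networks

For $p,q\in[-1,1]$, set $m_p=(1-\epsilon)p$, $m_q=(1-\epsilon)q$, $\alpha=\epsilon(1-p)(1-q)$, and

$$\chi_\theta(z)=(z-1)(z-m_p)(z-m_q)+\theta\alpha z^2 .$$

Note that $\chi_1(1-\epsilon)=0$.

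**Lemma 1 (Characteristic cubic).**

*(a) If $P=J+p\Pi$ and $Q=J+q\Pi$, every eigenvalue of $M$ is a root of $\chi_\theta$ for some $\theta\in[1,\Gamma]$.*

*(b) Let $(P,Q)$ be transitive, with a common eigenvector in $\mathbf 1^\perp$ of eigenvalues $p,q$. For every $\theta\in[1,\Gamma]$, all roots of $\chi_\theta$ have modulus at most $\rho(P,Q,\epsilon)$.*

*Proof.* (a) The eigenvalues $\theta_j$ of $\bar H\hat H^{-1}$ lie in $[1,\Gamma]$, by the Kantorovich inequalities

$$\bar H^{-1}\preceq\hat H^{-1}\preceq\frac{(1+\kappa)I-\bar H}{\kappa}\preceq\Gamma\bar H^{-1}.$$

Put $\varphi=z(1-q)/(z-q)$ and $\gamma=1-\epsilon+\epsilon\varphi$. Then (4) equals $z-\gamma P+\epsilon\varphi PH^{-1}JH$, and

$$(z-\gamma P)^{-1}P=\frac{p}{z-\gamma p}I+\frac{z(1-p)}{(z-\gamma)(z-\gamma p)}J.$$

The matrix determinant lemma and the identity $(z-q)(z-\gamma)=(z-1)(z-m_q)$ give

$$\det(z-M)=\big[(z-q)(z-\gamma p)\big]^{(n-2)d}\prod_{j=1}^d\chi_{\theta_j}(z).\tag{5}$$

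The bracket equals $\chi_1(z)/(z-1+\epsilon)$, which proves (a).

(b) The orthogonal projector onto the joint eigenspace in $\mathbf 1^\perp$ commutes with a transitive group, so its columns have equal norms. Normalize them to unit vectors $b_1,\dots,b_n$. They sum to zero, are orthogonal to $b_0=\mathbf 1/\sqrt n$, and satisfy $\sum_jP_{ij}b_j=pb_i$ and $\sum_jQ_{ij}b_j=qb_i$.

Take $d=n$, choose $h\in[1,\kappa]$ with $(h+1)^2/(4h)=\theta$, and let

$$H_i=I+\tfrac{h-1}{2}(b_0+b_i)(b_0+b_i)^T.$$

The states $x_i=\xi_0b_0+\xi_1b_i$, $y_i=\xi_2b_i$ form an invariant subspace of $M$. On it, $M$ acts as for two agents with scalar Hessians $h$ and $1$, written in the basis $(1,1),(1,-1)$. By (5), the characteristic polynomial of this restriction is $\chi_\theta$. ∎

Taking $p=q=0$ gives the best rate of GIANT:

$$\rho_G=\frac{\Gamma-1}{\Gamma+1},\qquad 1-\rho_G\sim\frac8\kappa .$$

Exact line search does not improve it. On quadratics it yields preconditioned steepest descent, whose worst-case rate is $\rho_G$ when $\hat H^{-1}\bar H$ has eigenvalues $1$ and $\Gamma$. We define the *speed-up over the server* as

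$$S(P,Q)=\sup_{\epsilon>0}\frac{1-\rho(P,Q,\epsilon)}{1-\rho_G}.$$

**Theorem 2 (Optimal network).** *For all mixing matrices $P,Q$ and all $\epsilon>0$,*

$$\rho(P,Q,\epsilon)\ge\rho_\star:=\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1}=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2.$$

*Equality holds for (2) with $W=J$ and $\epsilon=\beta=1-\rho_\star$. The largest speed-up is thus asymptotic to $\sqrt\kappa/2$.*

*Proof.* For the stated choice,

$$\chi_\theta(z)=z(z^2-c_\theta z+\rho_\star^2),\qquad c_\theta=1+\rho_\star^2-\theta(1-\rho_\star)^2\in[-2\rho_\star,2\rho_\star].$$

All nonzero roots have modulus $\rho_\star$, and Lemma 1 gives equality.

For the lower bound, write $\rho=\rho(P,Q,\epsilon)$. Let $E_i$ be the orthogonal projector of $\mathbb R^2$ onto the line at angle $\pi i/n$, and set $H_i(\tau)=E_i+\tau(I-E_i)$. Up to a common scale, these Hessians are admissible for $\tau\in[1/\kappa,\kappa]$. Hence $|\operatorname{tr}M(\tau)^k|\le4n\rho^k$ on that interval. This trace is a Laurent polynomial in $\tau$, with exponents between $-k$ and $k$.

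Let $\theta(\tau)=(1+\tau)^2/(4\tau)$, which belongs to $[1,\Gamma]$ exactly when $\tau\in[1/\kappa,\kappa]$. On the Riemann sphere with this interval removed, define the holomorphic function $\Omega$ by

$$\Omega+\Omega^{-1}=\frac{2(\Gamma+1-2\theta(\tau))}{\Gamma-1},\qquad|\Omega|<1.$$

It vanishes at $0$ and $\infty$, so $\Omega^k\operatorname{tr}M^k$ is holomorphic there too. Since $\Omega(-1)=\rho_\star$, the maximum principle gives

$$\rho_\star^k\,|\operatorname{tr}M(-1)^k|\le4n\rho^k.$$

Now $\sum_iH_i(-1)=0$. Thus $x=\mathbf 1\otimes v$, $y=-H(-1)x$ satisfies $Jy=0$, and it is a fixed vector of (3). So $M(-1)$ has spectral radius at least one. This radius equals $\limsup_k|\operatorname{tr}M(-1)^k|^{1/k}$, and $\rho\ge\rho_\star$ follows. ∎

### B. Acceleration on sparse networks

The next lemma reduces the eigenvalue problem to a scalar identity. It assumes no symmetry of the network and no commutation of the Hessians.

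**Lemma 2 (Scalar reduction).** *Let $z$ be an eigenvalue of $M$ but not of $Q$. Take a null vector $x$ of (4) with $\langle x,Hx\rangle=1$, and set*

$$u=Hx,\quad t=\langle x,\Phi u\rangle,\quad v=H^{-1}\Phi u-tx,\quad\gamma=1-\epsilon+\epsilon t,$$

$$e=\langle u,\Pi x\rangle,\qquad U=\|u\|\|v\|,\qquad V=\langle v,Hv\rangle.$$

*Then*

$$\langle u,v\rangle=0,\quad V=\langle v,\Phi u\rangle,\quad U^2\le\kappa V,\quad|t|\le\sqrt\kappa\|\Phi\|,\quad(z-\gamma P)x=\epsilon Pv.\tag{6}$$

*If $(z-\gamma P)^{-1}P$ exists on the range of $\Pi$ and has norm $g$ there, then*

$$|e|\le g\epsilon U,\qquad|t|\le g\|\Phi\|\epsilon U.\tag{7}$$

*For any scalar $\varphi\ne0$ and $\Delta=\Phi/\varphi-\Pi$, we have $V\le|\varphi|(\frac12+\|\Delta\|)U$ and*

$$z-1+\epsilon+\epsilon V/\bar\varphi=\epsilon\langle\Delta u,v\rangle+(z-1+\epsilon)e+\epsilon t(1-e).\tag{8}$$

*Proof.* The choice of $t$ gives $\langle u,v\rangle=0$, and $Hv=\Phi u-tu$ gives the formula for $V$. The inequalities in (6) follow from $\|x\|\le1$, $\|u\|^2\le\kappa$ and $\|v\|^2\le V$. The last identity restates that (4) annihilates $x$.

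Applying $\Pi$ to that identity gives $\|\Pi x\|\le g\epsilon\|v\|$. Since $t=\langle\Pi x,\Phi u\rangle$, this proves (7). Applying $J$ instead and pairing with $u$ gives

$$(z-\gamma)(1-e)=\epsilon\langle u,Jv\rangle.$$

Also $V/\varphi=-\langle v,Ju\rangle+\langle v,\Delta u\rangle$, and these two relations give (8). The bound on $V$ follows from $|\langle v,Ju\rangle|=|\langle v,(J-\frac12I)u\rangle|\le U/2$. ∎

**Theorem 3 (Acceleration).** *Let $W$ be any mixing matrix with $\|W-J\|\le\lambda\le1/100$, and let $\kappa\ge256$. Use (2) with*

$$\beta=\max\{25\lambda,\,4/\sqrt\kappa\},\qquad\epsilon=4/(\beta\kappa).$$

*Then*

$$1-\rho(P,Q,\epsilon)\ge\frac\epsilon2=\min\Big\{\frac{2}{25\lambda\kappa},\frac1{2\sqrt\kappa}\Big\}.$$

*In particular, $S(P,Q)\ge\min\{1/(100\lambda),\sqrt\kappa/16\}$.*

*Proof.* The parameters satisfy $\epsilon\le\beta/4\le1/16$ and $\epsilon\sqrt\kappa\le1$. Fix $H$, and put $r=1-\epsilon/2$, $m=(1-\epsilon)(1-\beta)$ and

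$$N_R(z)=(z-1+\epsilon)(z-1+\beta)+R^2z.$$

*Step 1: reduction to a circle.* If $W=J$, then $\chi_\theta=zN_R$ with $R^2=(\theta-1)\epsilon\beta\le1$. The roots of $N_R$ have product $m$ and positive sum. Nonreal roots have modulus $\sqrt m\le1-\epsilon$. Real roots are positive, and $N_R>0$ to the right of $1-\epsilon$. So $M$ has spectral radius less than $r$.

The hypothesis holds along the segment from $J$ to $W$. By continuity, it suffices to exclude an eigenvalue $z=re^{\mathrm i\omega}$ for every admissible $W$. Suppose there is one. It is not an eigenvalue of $Q$, so Lemma 2 applies.

*Step 2: an upper bound on $N_R(z)$.* Set

$$\xi=2|\sin(\omega/2)|,\quad\delta_1=|z-1|,\quad\delta_2=|z-1+\beta|,\quad\nu=\delta_1/\delta_2.$$

The formula $|z-c|^2=(r-c)^2+rc\xi^2$, valid for real $c$, gives

$$|z-1+\epsilon|\le\delta_1,\quad\epsilon\le2\delta_1,\quad\tfrac78\beta\le\delta_2\le2,\quad\nu\le1.16.$$

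Take $\varphi=\beta z/(z-1+\beta)$. Then $|\varphi|\le\beta/\delta_2\le8/7$ and $\epsilon|\varphi|\le\nu/2$. A nontrivial eigenvalue $\mu$ of $W$ gives the eigenvalue $-\mu(z-1)/(z-1+\beta-\beta\mu)$ of $\Delta$. Therefore

$$\|\Delta\|\le1.1\lambda\nu\le0.013,\qquad\|\Phi\|\le1.013|\varphi|.$$

By (6), $|\gamma|\le2.2$, so $g\le\lambda/(r-2.2\lambda)\le1.1\lambda$.

Now define $R=\sqrt{\epsilon\beta V}/|\varphi|$. From $U^2\le\kappa V$ we get $\epsilon U\le2R|\varphi|/\beta\le2R/\delta_2$. The bound on $V$ in Lemma 2 then gives $R\le1+2\|\Delta\|\le1.03$, and (7) gives $|e|\le0.11$. Multiplying (8) by $z-1+\beta=\beta z/\varphi$, we obtain

$$\begin{aligned}|N_R(z)|&\le\delta_2\,\epsilon U\big(\|\Delta\|+g\delta_1+1.11\,g\epsilon\|\Phi\|\big)\\&\le2R\lambda\nu\,(1.1+2.2+0.7)\le\beta\nu R/3.\end{aligned}\tag{9}$$

*Step 3: a lower bound.* We claim that

$$|N_R(z)|\ge\beta\delta_1/2.\tag{10}$$

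The real and imaginary parts of $e^{-\mathrm i\omega}N_R(z)$ are

$$A=\tfrac\epsilon2\big(\beta-\tfrac\epsilon2\big)+rR^2-\tfrac12(r^2+m)\xi^2,\qquad B=(r^2-m)\sin\omega.$$

We have $r^2-m\ge15\beta/16$, $1.64\le r^2+m\le2$ and $\delta_1^2\le\epsilon^2/4+\xi^2$. In particular, $B^2\ge\frac38\beta^2\xi^2$ whenever $\xi^2\le2$. There are three cases.

- If $\xi^2\le\epsilon^2/2$, then $A\ge\epsilon\beta/4$, so $A^2+B^2\ge\beta^2\delta_1^2/4$.
- If $\epsilon^2/2\le\xi^2\le2$, then $\delta_1^2\le\frac32\xi^2$, so $B^2\ge\beta^2\delta_1^2/4$.
- If $\xi^2\ge2$, then $A<-1/2$, whereas $\beta\delta_1/2\le1/4$.

*Step 4: contradiction.* Inequalities (9) and (10) imply $\delta_2\le2R/3$. Hence $R>0$ and $\beta\le16R/21$. By the definition of $N_R$,

$$rR^2\le|N_R(z)|+\delta_1\delta_2\le\nu\big(\beta R/3+\delta_2^2\big)\le\tfrac{44}{63}\nu R^2\le0.82R^2.$$

This contradicts $r\ge31/32$. ∎

For the converse results we use three conditions of Jury type. If a real monic cubic $\chi$ has all its roots $z_j$ in $|z|\le r$, then

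$$\chi(r)\ge0,\qquad\chi(-r)\le0,\qquad\chi(z_1z_2z_3/r^2)\le0\ \text{ if }z_1z_2z_3>0.\tag{11}$$

The third holds because the value in question is $-z_1z_2z_3\,r^{-6}\prod_{i<j}(r^2-z_iz_j)$.

**Theorem 4 (Degree barrier).** *Let $(P,Q)$ be a commuting transitive pair, supported on a graph of maximum degree $D$ and its self-loops. If $n>108D^{3/2}$, then for every $\epsilon>0$,*

$$1-\rho(P,Q,\epsilon)\le600\sqrt D/\Gamma.$$

*Proof.* Suppose that $c=(1-\rho)\Gamma/3>200\sqrt D$. Apply Lemma 1(b) to any nontrivial joint eigenvalue pair $(p,q)$. Since $1-\epsilon$ is a root of $\chi_1$, we have $\epsilon<2$ and $|m_p|,|m_q|<1$. Moreover $\alpha=\chi_1(1)>0$, and

$$\frac{(1-m_p)(1-m_q)}\alpha+2=\frac{\chi_1'(1)}{\chi_1(1)}=\sum_j\frac1{1-z_j}\le\frac\Gamma c.$$

Use (11) for $\chi_\Gamma$ with $r=1$. The second condition gives $\alpha\Gamma\le8$. When $m_pm_q>0$, the third gives $\alpha\Gamma m_pm_q\le(1-m_p)(1-m_q)$. In all cases, therefore,

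$$0<(1-m_p)(1-m_q)\le8/c,\qquad m_pm_q\le1/c.\tag{12}$$

Consider the symmetric matrices

$$X=(1-\epsilon)^2PQ,\qquad Y=\big(I-(1-\epsilon)P\big)\big(I-(1-\epsilon)Q\big).$$

If $\epsilon>1$, nonnegativity of $P$ and $Q$ gives $\operatorname{tr}Y\ge n$, while (12) gives $\operatorname{tr}Y\le4+n/25$. So $\epsilon\le1$. Then $1-m_p$ and $1-m_q$ are at least $\epsilon$, and (12) yields $\epsilon^2\le8/c$. Hence $\|Y\|\le8/c$ and $\epsilon\le1/5$.

Each row of $X-Y=(1-\epsilon)(P+Q)-I$ has sum at least $3/5$ and at most $D+1$ nonzero entries. By the triangle inequality for the Frobenius norm,

$$b:=\sqrt{\operatorname{tr}X^2/n}\ge\frac3{5\sqrt{D+1}}-\frac8c\ge\frac1{3\sqrt D}.$$

Since $X$ is entrywise nonnegative, $\operatorname{tr}X\ge0$ and $\operatorname{tr}X^3\ge0$. Thus

$$\operatorname{tr}\big[(X-I/c)(X+bI)^2\big]\ge2nb^3-4nb^2/c\ge nb^3.$$

By (12), only the trivial eigenvalue can contribute positively to this trace, and it contributes at most $4$. So $n\le108D^{3/2}$, a contradiction. ∎

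A non-bipartite Ramanujan graph of degree $D$, with uniform weights, has $\lambda\le2/\sqrt D$. Infinite families of such Cayley graphs exist whenever $D-1$ is a prime congruent to $1$ modulo $4$ [16]. Theorems 2–4 give the following.

**Corollary 1.** *Consider a non-bipartite Ramanujan Cayley graph with $D\ge200^2$ and $n>108D^{3/2}$, and let $\kappa\ge256$. The best speed-up among commuting transitive pairs on this graph is*

$$\Theta\big(\min\{\sqrt D,\sqrt\kappa\}\big),$$

*with absolute constants. The weights (2) attain this order.*

### C. The original algorithm

We now require $P=Q$, as in the basic algorithm of [1].

**Theorem 5 (Optimal single matrix).** *Let $\rho_1\in(0,1)$ solve*

$$\frac{(1+\rho_1)^3}{1-\rho_1}=\Gamma.$$

*If $(P,P)$ is transitive, then $\rho(P,P,\epsilon)\ge\rho_1$ for every $\epsilon>0$. Equality holds for*

$$P=J+\frac{\rho_1}{2+\rho_1}\Pi,\qquad\epsilon=1-\rho_1.$$

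Since $(1+\rho_G)/(1-\rho_G)=\Gamma$, we have $\rho_1<\rho_G$ for every $\kappa>1$. As $\kappa\to\infty$, this matrix tends to $\frac13I+\frac23J$ and its speed-up tends to $4$.

*Proof.* Take any $r$ with $\rho(P,P,\epsilon)<r<1$. Let $p$ be a nontrivial eigenvalue of $P$, and put $m=(1-\epsilon)p$. By Lemma 1(b), the roots of $\chi_1$ and $\chi_\Gamma$ lie in $|z|\le r$. For each cubic their product is $m^2$, so $|m|\le r^{3/2}$. Conditions (11) read

$$\alpha r^2\ge(1-r)(r-m)^2,\qquad\Gamma\alpha r^2\le(1+r)(r+m)^2,$$

$$\Gamma\alpha r^2\le(r^2-m^2)(1-r^2/m)^2\quad(m\ne0).$$

Let $m_0=r^2/(2+r)$. If $m\le m_0$, then $(r+m)/(r-m)\le1+r$, and the first two conditions give $\Gamma(1-r)\le(1+r)^3$. If $m>m_0$, the first and third give

$$\Gamma(1-r)\le h(m):=\frac{r+m}{r-m}\Big(1-\frac{r^2}m\Big)^2.$$

On $[m_0,r^2]$, $h$ is the product of the nonnegative decreasing functions $1+r/m$, $r^2/m-1$ and $(r^2-m)/(r-m)$. So it is at most $h(m_0)=(1+r)^3$. On $[r^2,r^{3/2}]$ it increases to $1-r$. In every case $\Gamma(1-r)\le(1+r)^3$, which means $r\ge\rho_1$.

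For the stated matrix and step size, take $r=\rho_1$. Then $m=m_0$, and all three conditions are equalities. For $1<\theta<\Gamma$ it follows that

$$\chi_\theta(r)>0,\qquad\chi_\theta(-r)<0,\qquad\chi_\theta(m^2/r^2)<0.$$

So one root lies in $(m^2/r^2,r)$. The remaining quadratic factor is positive at $\pm r$ and has constant term in $(0,r^2)$, so its roots also lie in $|z|<r$. Continuity in $\theta$ and Lemma 1(a) finish the proof. ∎

A gain also holds without a complete graph or any symmetry. It grows with the *smallest* eigenvalue of the mixing matrix.

**Theorem 6 (Single matrix on sparse networks).** *Let the nontrivial eigenvalues of $P$ lie in $[a,1/3]$, where $a\ge0$. Then, uniformly in $n$ and $P$,*

$$\liminf_{\kappa\to\infty}S(P,P)\ge\Big(\frac{1+a}{1-a}\Big)^2.$$

*If $(P,P)$ is transitive and $a$ is an eigenvalue of $P$, then $S(P,P)$ converges to this value.*

*Proof.* We start with the upper bound in the transitive case. If $\rho<1$, Lemma 1(b) gives $1-\rho\le\epsilon<2$. The condition $\chi_\Gamma(-1)\le0$ gives $\epsilon\Gamma(1-a)^2\le2(1+a)^2$. Hence $S\le(1+1/\Gamma)(1+a)^2/(1-a)^2$.

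For the lower bound, put $\ell=(1-a)/(\sqrt2(1+a))$. Fix $0<c<4/\ell^2$ and $0<\eta<1$, and set $\epsilon=c/\kappa$ and $r=1-(1-\eta)\epsilon$. Since $1-\rho_G\sim8/\kappa$, it suffices to prove $\rho\le r$ for all large $\kappa$, uniformly in $P$.

When $H=I$, the eigenvalues of $M$ are $1-\epsilon$ and the roots of $(z-p)^2+\epsilon p^2(z-1)$, for the nontrivial eigenvalues $p$ of $P$. They lie in $|z|<r$ for large $\kappa$. If the claim fails, interpolation between $I$ and $H$ produces a sequence of instances with $\kappa\to\infty$ and eigenvalues $|z|=r$. Both $P$ and the dimensions may vary along the sequence. After conjugating and passing to a subsequence, $z\to z_0=e^{\mathrm i\omega}$ with $0\le\omega\le\pi$.

Apply Lemma 2. We have $\|\Phi\|=O(1)$, so (6) gives $\gamma\to1$ and $g=O(1)$. From $(\epsilon U)^2\le c\,\epsilon V$ and $V\le\|\Phi\|U$ we get $\epsilon U=O(1)$. By (7), both $e$ and $t$ are $O(\epsilon U)$. We also use

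$$\Phi=I+(1-z)P(z-P)^{-1}.$$

*Case $z_0=1$.* Take $\varphi=1$. Both $\|\Delta\|$ and $\epsilon$ are $O(|z-1|)$, so (8) becomes

$$z-1+\epsilon+\epsilon V=O(|z-1|\,\epsilon U).$$

Hence $\epsilon V\to0$, and then $\epsilon U\to0$. Therefore $1-z=(\epsilon+\epsilon V)(1+o(1))$. This gives $|z|\le1-(1-o(1))\epsilon<r$, a contradiction.

*Case $z_0\ne1$.* Let $\zeta=\sqrt{1-z_0}$ be the principal root, and set $Z(p)=\zeta p/(z_0-p)$. By (6) and $\langle u,x\rangle=1$,

$$\epsilon\langle u,Z(P)v\rangle=\zeta+o(1),\qquad\epsilon\langle u,Z(P)^*v\rangle=\zeta\,\epsilon V/|\zeta|^2+o(1).\tag{13}$$

In particular, $\epsilon U$ stays bounded away from zero. Below we construct a function

$$\psi=\operatorname{Re}[(1+\mathrm i\tau)Z]+\tau',\qquad\tau,\tau'\in\mathbb R,$$

with $0\le\psi\le\ell$ on $[a,1/3]\cup\{1\}$. Given such a function, (13) and $u\perp v$ yield

$$\frac\ell2\epsilon U\ge\operatorname{Re}\Big[\frac{|\zeta|}{\zeta}\,\epsilon\big\langle u,(\psi(P)-\tfrac\ell2I)v\big\rangle\Big]=\frac12\Big(|\zeta|+\frac{\epsilon V}{|\zeta|}\Big)+o(1)\ge\frac{\epsilon U}{\sqrt c}+o(1).$$

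This contradicts $c<4/\ell^2$.

It remains to construct $\psi$. If $\omega=\pi$, take $\psi(p)=(1-p)/(\sqrt2(1+p))$. Otherwise let $s=\sin(\omega/2)\in(0,1)$. Partial fractions give

$$\frac{(1-p)(p-a)}{|z_0-p|^2}=\operatorname{Re}[CZ(p)]+\text{const},\qquad C=\frac{\mathrm i\zeta(1-a\bar z_0)}{\sin\omega}.$$

Using $\zeta=\sqrt{2s}\,e^{\mathrm i(\omega-\pi)/4}$, we find $\operatorname{Re}C=(1-a-2as)/(2\sqrt{s(1+s)})>0$. Thus

$$\psi(p)=\frac{2\sqrt{s(1+s)}}{1-a-2as}\cdot\frac{(1-p)(p-a)}{(1-p)^2+4ps^2}$$

has the required form and vanishes at $a$ and $1$. This settles the case $a=1/3$, so assume $a<1/3$.

The function $\psi$ is nondecreasing on $[a,1/3]$. Indeed, $(p-a)/p$ is nondecreasing there, while $(1-p)/p+4s^2/(1-p)$ is decreasing. With $b=(1-3a)/(1+a)$, the remaining inequality $\psi(1/3)\le\ell$ is equivalent to

$$\frac{\sqrt{2s(1+s)}}{1+3s^2}\le\frac{2+b(1+s)+(1-s)/b}{4}.$$

The right side is at least $(1+\sqrt{1-s^2})/2\ge1-s^2/2$. The left side is at most $(1+3s)/(2+6s^2)$. Finally,

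$$(2-s^2)(1+3s^2)-(1+3s)=(1-s)(1-2s+3s^2+3s^3)\ge0.\qquad∎$$

**Remark 2.** For quadratic costs, the rates above hold from every initialization. For general costs, they hold near the equilibrium of the full state $(x,y)$, and hence asymptotically along every convergent run. We do not claim global acceleration for non-quadratic costs.

## V. Numerical Analysis

The table reports $1/(1-\rho)$ on the complete graph. Its entries are evaluations of the exact formulas above, not simulations. All three methods use two exchanges per iteration.

| $\kappa$ | GIANT | One matrix (Theorem 5) | Two matrices (Theorem 2) |
|---|---|---|---|
| $25$ | 3.88 | 2.00 | 1.80 |
| $400$ | 50.8 | 14.0 | 5.51 |
| $10^4$ | 1251 | 314 | 25.5 |

For a sparse network with $\|W-J\|\le\lambda<1/5$, take

$$P=Q=I-\frac{2}{3(1-\lambda)}(I-W).$$

Theorem 6 gives an asymptotic speed-up of at least $4(1-2\lambda)^2/(1+\lambda)^2>1$. With these weights and large $\kappa$, the original algorithm therefore beats GIANT on every non-bipartite Ramanujan graph of degree at least $100$, however many agents it has. The constants of Theorem 3 are not optimized, and it needs much larger degrees before its guarantee exceeds this one.

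## VI. Conclusions

Exact averaging is not the best network for Network-GIANT at any positive level of heterogeneity. With a single vertex-transitive mixing matrix, the best speed-up over the server tends to four. With a lazier gradient consensus, it is of order $\min\{\sqrt D,\sqrt\kappa\}$ on Ramanujan graphs of large degree. Two questions remain open: whether the barriers of Theorems 4 and 5 extend to irregular networks, and whether a safeguard can make the acceleration global for non-quadratic costs.
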